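# What a Rich Securities Market Conceals About Its Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an outsider can learn a group's total demand for securities as prices vary, and nothing else. Pennock and Wellman showed that Bayesians with exponential utility, or with logarithmic utility, then look like one person, who holds the logarithmic or the linear pool of their opinions. We determine *all* the ways in which two finite groups of expected utility maximizers can look alike. Utilities are twice continuously differentiable and strictly risk averse, and marginal utility takes every positive value. Markets are complete, and rich in one of two senses: either securities may also depend on a public randomizer, or utilities are analytic and there are at least $2N-1$ states, where $N$ is the combined size of the groups. For agents with no prior stakes, two groups have the same aggregate demand if and only if they are connected by four operations: merging scaled copies of one agent, the linear pool, the logarithmic pool, and a reflection within the SAHARA family of utilities. Everything else about the members' beliefs and utilities is determined. No parametric form or genericity is assumed. In particular, such a group acts as a single Bayesian only if its members are all exponential, all logarithmic, or all scaled copies of one another. We also give the classification for agents with risky endowments and utility defined on positive wealth.

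## 1 Introduction

To pool opinions is to discard information: many beliefs go in, and one comes out. A securities market appears to do this. Its prices summarize the traders' beliefs, and if orders are confidential, no individual belief is disclosed. We ask how much is actually discarded.

Pennock and Wellman [1998] describe the setting with a parable. Some bettors are shut in a room, and an opponent outside passes offers under the door. She learns what the room will buy or sell at each set of prices, but not who is trading. Pennock and Wellman prove that a room of exponential bettors behaves exactly as one Bayesian "super-agent", and that a room of logarithmic bettors does too. They count limited privacy among the merits of the mechanism, and ask under what conditions a super-agent exists.

Both issues are instances of one question: when do two rooms have the same aggregate demand? For unrestricted preferences there is no useful answer, since aggregate excess demand is essentially arbitrary and can be decomposed in many ways [Sonnenschein, 1973, Mantel, 1974, Debreu, 1974]. For Bayesians in a sufficiently rich market, we give a complete answer.

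Let the opponent own a roulette wheel, with odds that everyone accepts, and let her securities depend on its outcome as well as on the state. We show that the room's demand then determines the belief and the entire utility function of every occupant, up to four operations (Theorem 8). One is trivial: a bettor can be divided into smaller copies of himself. Two are the pools of Pennock and Wellman. The fourth, which appears to be new, exchanges the utilities of certain like-minded bettors for their mirror images. The opponent need not know how many people are inside, and she never varies anyone's wealth or information. If utilities are analytic and there are at least $2N-1$ states, where $N$ counts the members of both rooms, she needs no wheel, and any open set of prices will do.

The proof is geometric. As an agent's marginal value of money varies, his possible trades trace out a curve. His budget constraint is linear in the odds of the wheel, and cuts this curve in a hyperplane. If two rooms agree, a signed sum over the intersection points vanishes as the hyperplane moves. This is the hypothesis of the converse of Abel's theorem, and it forces the curves to be algebraic. Since all the intersections must be real, the curves turn out to be lines and conics. The lines are the classical utilities, and the conics give the reflection.

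Section 2 recalls the two pools. Section 3 sets up the market and the four operations. Sections 4 and 5 analyze linear relations among demands. Section 6 proves the classification, first for bettors and then for agents with risky endowments. We discuss related work in Section 7 and conclude in Section 8.

## 2 Opinion Pools and Super-Agents

Given beliefs $\Pr_i$ and positive weights $\alpha_i$ that sum to one, the linear opinion pool (LinOP) is $\sum_i\alpha_i\Pr_i(\omega)$. The logarithmic opinion pool (LogOP) is proportional to $\prod_i\Pr_i(\omega)^{\alpha_i}$. Genest and Zidek [1986] survey their axiomatic foundations.

Pennock and Wellman [1998], paralleling results of Wilson [1968] for syndicates, derive both pools from trade. Bettors with utilities $\ln(y+b_i)$ have the total demand of one bettor with utility $\ln(y+\sum_i b_i)$, whose belief is the LinOP with weights proportional to $b_i$. Bettors with utilities $-e^{-y/\tau_i}$ have the total demand of one exponential bettor with risk tolerance $\sum_i\tau_i$, whose belief is the LogOP with weights proportional to $\tau_i$. In these cases the individual opinions are lost to the outsider.

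## 3 A Securities Market Seen from Outside

### 3.1 Market Setup and Notation

There are $n\ge2$ disjoint, exhaustive states $\omega\in\{0,\dots,n-1\}$. An *agent* has a belief $\Pr$ that is positive on every state, a utility for money $u$, and a *stake* $E_\omega$, the amount he owns in state $\omega$ before trading. We assume that $u$ is $C^2$ on an open interval containing the stakes, that $u'>0>u''$, and that $u'$ takes every positive value. (A finite right endpoint is a point of satiation, as with quadratic utility.) Utilities that differ by a positive affine transformation are identified.

A *bettor* is an agent with $E=0$, as in Pennock and Wellman's model. An *investor* is an agent whose utility has domain $(0,\infty)$. A *room* is a finite list of bettors or a finite list of investors. We compare only rooms of the same kind.

A *plain market* offers the security "\$1 if $\omega$" for each state, at positive prices summing to one. In a general *market*, the wheel divides each state into finitely many *cells*, and there is a security for each cell. All agents agree on a cell's probability $w$ conditional on its state. We write the cell's price as $we^{-s}$, up to a common normalizing factor. A market is thus described by $\nu=(\nu_\omega)$, where $\nu_\omega$ is the finitely supported distribution of $s$ in state $\omega$. Markets form a convex set under mixing of these distributions.

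An agent's *demand* $Y$ is the net payoff that he chooses in each cell, taking prices as given. To compute it, define
$$f(t)=(u')^{-1}(e^{-t}),\qquad F_\omega(t)=f(t+\ln\Pr(\omega))-E_\omega,\qquad G_\omega(t)=e^{-t}F_\omega(t).$$
Each $F_\omega$ is $C^1$ on $\mathbb R$, has a positive derivative, and takes both signs. In particular, it cannot tend to zero at either end of the line. For an investor, $F_\omega(t)\to-E_\omega$ as $t\to-\infty$. Rescaling $u$ translates $f$.

The first-order conditions give $Y=F_\omega(\mu+s)$, where the *multiplier* $\mu=\mu(\nu)$ solves the budget equation
$$\Psi(\mu;\nu)\equiv\sum_\omega\int G_\omega(\mu+s)\,d\nu_\omega(s)=0. \tag{1}$$
The function $e^\mu\Psi$ has a positive derivative and takes both signs, so the root is unique and simple. It is a $C^1$ function of the cell parameters, and is analytic if $u$ is.

A room's *aggregate demand* is the sum of its members' demands. We study two rooms, with $N$ members between them, under either of the following hypotheses.

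**(W)** Their aggregate demands agree in every market.

**(A)** All utilities are real analytic, $n\ge2N-1$, and their aggregate demands agree on a nonempty open set of plain markets.

Some richness is necessary. Take two states and the belief $(\frac12,\frac12)$. In every plain market, the bettor with $u'(y)=1/(1+y)$ chooses $Y/(1+Y)=1-2p_\omega$, where $p_\omega$ is the price. This has the same square in both states. Hence the bettor with $u'(y)=1/(1+y)+y^2/(1+y)^3$ makes the same trades. Our conclusions therefore fail for $N=n=2$ without the wheel.

### 3.2 Four Ways to Hide

Agent 2 is a *clone* of agent 1, of size $c>0$, if they have the same belief, $u_2(y)=u_1(y/c)$, and $E_2=cE_1$. The condition on utilities says that $f_2(t)=cf_1(t+\delta)$ for some $\delta$. His demand is $cY_1$.

Three families of utilities will appear. Let $r$ be the ratio of an agent's probability for a cell to its price. Let $\langle\cdot\rangle$ denote expectation with respect to prices, and put $M_k=\langle r^k\rangle$.

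An *exponential* bettor has $f(t)=\tau t$, and
$$Y=\tau(\ln r-\langle\ln r\rangle). \tag{2}$$

A *power* agent of index $k\ne0$ has $F_\omega(t)=C\Pr(\omega)^ke^{kt}-B_\omega$, and
$$Y=\langle B\rangle\,r^k/M_k-B. \tag{3}$$
For a bettor, $B_\omega$ is a constant $b$ with the sign of $k$. For an investor, $B=E$, and relative risk aversion is the constant $1/k>0$. Index 1 is *logarithmic* utility.

A *SAHARA* bettor with parameters $(k,\rho,b)$ has risk tolerance
$$-u'(y)/u''(y)=k\sqrt{\rho^2+(y+b)^2},$$
where $k>0$, $\rho\ge0$ and $(\rho,b)\neq(0,0)$ [Chen *et al.*, 2011]. We call $b$ his *offset*. If $\rho>0$, then $f(t)=\rho\sinh kt-b$. If $\rho=0$, he is a power bettor, of index $k$ when $b>0$ and of index $-k$ when $b<0$.

Consider the following operations on a room of bettors.

1. *Merging clones.* Replace a bettor and his clone of size $c$ by his clone of size $1+c$.
2. *The LinOP.* Replace some logarithmic bettors by their super-agent of Section 2.
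3. *The LogOP.* Replace some exponential bettors by their super-agent of Section 2.
4. *Reflection.* Take some SAHARA bettors with a common belief and a common $k$, whose offsets sum to zero. Reverse the sign of each offset.

**Proposition 1 (Invisible operations)** *Each operation preserves aggregate demand in every market.*

**Proof.** The first case is immediate. The next two follow from (3) and (2), since $M_1=1$. For the fourth, put $P_k=r^k/M_k-1$. A SAHARA bettor with $\rho>0$ has demand $Ar^k/M_k-A'r^{-k}/M_{-k}-b$, where $A,A'>0$ and $4AA'=\rho^2M_kM_{-k}$. The budget equation is $A-A'=b$. Therefore
$$Y=\frac b2\,(P_k+P_{-k})+\frac12\sqrt{b^2+\rho^2M_kM_{-k}}\;(P_k-P_{-k}). \tag{4}$$
By (3), this also holds when $\rho=0$. The first term is linear in $b$ and the second is even in $b$. □

For example, two like-minded bettors $(k,1,1)$ and $(k,2,-1)$ trade together exactly as $(k,1,-1)$ and $(k,2,1)$ do, although no two of the four are clones.

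## 4 Relations among Demands

Suppose two rooms satisfy (W) or (A). Choose a representative of each class of clones, and let $\varepsilon_i$ be the total size of class $i$ in the first room less its total size in the second. Dropping the classes with $\varepsilon_i=0$, we obtain
$$\sum_i\varepsilon_iY_i=0. \tag{5}$$
In this section and the next, $N$ is the number of agents in (5).

### 4.1 Many States Replace the Wheel

**Lemma 2 (Simulating the wheel)** *Suppose that utilities are analytic, $n\ge2N-1$, and (5) holds on a nonempty open set of plain markets. Then, after relabeling states, (5) holds in every market in which only state 0 is divided.*

**Proof.** Plain markets are described by $s\in\mathbb R^n$, and by analyticity (5) holds for all $s$. Let $d$ be the maximal rank of the map $s\mapsto(\mu_1,\dots,\mu_N)$. Near a point of maximal rank there are analytic coordinates $(v,s_J)$, ranging over a box, in which the multipliers depend on $v$ alone. Here $v$ consists of $d$ of the multipliers and $J$ is a set of $n-d$ states. For $\omega\in J$ we can vary $s_\omega$ with $v$ fixed, so analyticity gives
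$$\sum_i\varepsilon_iF_{i\omega}(\mu_i(v)+\sigma)=0\quad\text{for all real }\sigma. \tag{6}$$
If $d=N$, then $J$ is nonempty, and differentiating (6) in $\mu_1$ gives a contradiction. Hence $d\le N-1$ and $|J|>d$.

Define $\gamma_\omega(v,\sigma)=(G_{i\omega}(\mu_i(v)+\sigma))_i\in\mathbb R^N$, and let a prime denote $\partial/\partial\sigma$. By (1), the vectors $\gamma'_\omega(v,s_\omega)$ are the columns of the Jacobian of the multipliers, after a rescaling of its rows. Those with $\omega\in J$ are therefore linearly dependent throughout the box. Let $K\subseteq J$ be a minimal set with this property. No $G_{i\omega}$ is constant, so $|K|\ge2$. By analyticity we may shrink the box so that every proper subset of $K$ gives independent vectors.

For each $\omega\in K$, the other $|K|-1$ vectors then span the same space $\Lambda$ as all $|K|$ do. Holding them fixed shows that $\gamma'_\omega(v,\sigma)\in\Lambda$ for $\sigma$ in an interval, and hence for all $\sigma$. Thus $\Lambda$ depends only on $v$, and it contains every difference $\gamma_\omega(v,\sigma)-\gamma_\omega(v,\sigma')$ with $\omega\in K$.

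Relabel so that $0\in K$. Divide state 0 into cells with any fixed weights $w_c$ and with parameters $s_0+\eta_c$. We seek new parameters $\tilde s_\omega$, for $\omega\in K\setminus\{0\}$, such that
$$\sum_cw_c\gamma_0(v,s_0+\eta_c)+\sum_{\omega\in K\setminus\{0\}}\gamma_\omega(v,\tilde s_\omega)=\sum_{\omega\in K}\gamma_\omega(v,s_\omega).$$
The two sides differ by an element of $\Lambda$, so locally it suffices to equate $|K|-1$ suitable coordinates. The implicit function theorem gives an analytic solution for small $\eta$, with $\tilde s=s$ at $\eta=0$. Put $\tilde s_\omega=s_\omega$ for the remaining states.

The divided market $(\tilde s,\eta)$ has multipliers $\mu_i(v)$. It satisfies (5): in the states of $J$ by (6), and elsewhere because nothing has changed. The map $(s,\eta)\mapsto(\tilde s,\eta)$ has an invertible derivative at $\eta=0$. So (5) holds on an open set of markets with weights $w_c$, and by analyticity on all of them. □

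We can now treat both hypotheses together. A *relation* is an identity (5), with nonzero coefficients, among bettors or among investors, no two of whom are clones. In *case W* it holds in every market. In *case A* utilities are analytic, and it holds whenever only state 0 is divided.

Add to state 0 a cell with parameter $s$, and let its weight tend to zero. For every market $\nu$ covered by the relation, we obtain
$$\sum_i\varepsilon_iF_{i0}(\mu_i(\nu)+s)=0\quad\text{for all real }s. \tag{7}$$

### 4.2 Isolating an Agent

Fix a relation and a market $\nu^\circ$ that it covers. In case W, let $\mathcal C$ be the set of all markets. In case A, let it be the set of markets that agree with $\nu^\circ$ outside state 0. On this convex set,
$$\ell_i(\nu)=\Psi_i(\mu_i(\nu^\circ);\nu)$$
is a nonconstant affine function that vanishes at $\nu^\circ$. Agent $i$ is *isolated* at $\nu^\circ$ if $\ell_i$ is not proportional to $\ell_j$ for any $j\ne i$.

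Call an agent *special* if $G_0'(t)$ has the form $Ce^{\kappa t}$. Since $F_0$ increases and changes sign, integration shows that
$$F_0(t)=C_1e^t-C_2e^{kt},\qquad C_1,C_2>0,\quad k\le0. \tag{8}$$
The case $k=0$ is logarithmic utility.

**Lemma 3 (Isolation)** *Fix $0<w<1$. Consider the markets in which state 0 has two cells, of weights $1-w$ and $w$, and no other state is divided. An agent in a relation who is not special is isolated at a dense set of these markets.*

**Proof.** Let $i$ be such an agent and let $j\neq i$. We first show that the identity
$$G'_{i\omega}(t+\delta)=c\,G'_{j\omega}(t)\quad\text{for all }t\text{ and }\omega \tag{9}$$
is impossible if $\delta=\mu_i(\nu)-\mu_j(\nu)$ for some market $\nu$.

Integrating (9) introduces one constant for each state. These constants sum to zero, by the two budget equations at $\nu$. Thus $F_{i\omega}(t+\delta)=c'F_{j\omega}(t)+d_\omega e^t$, with $\sum_\omega d_\omega=0$. For investors, letting $t\to-\infty$ gives $E_i=c'E_j$. For bettors this equality is trivial. Hence
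$$f_i\!\left(t+\delta+\ln\frac{\Pr_i(\omega)}{\Pr_j(\omega)}\right)=c'f_j(t)+\frac{d_\omega}{\Pr_j(\omega)}\,e^t.$$
If the beliefs agree, then $d_\omega/\Pr_j(\omega)$ is independent of $\omega$, and so is zero. The agents are then clones, which is excluded. If the beliefs differ, comparing two states shows that $f_i(t+L)-f_i(t)$ is a multiple of $e^t$, for some $L\neq0$. So $f_i(t)=Ce^t+\phi(t)$ with $\phi$ periodic. Letting $t\to-\infty$ along periods in $f_i'>0$ gives $\phi'\ge0$, so $\phi$ is constant. Then $i$ is logarithmic, which is also excluded.

In case W, suppose $\ell_i=c\ell_j$. Evaluating at plain markets and differentiating in $s_\omega$ gives (9). So $i$ is isolated at every market.

In case A, proportionality implies that $\mu_i-\mu_j$ lies in
$$Z=\{\delta: G'_{i0}(\cdot+\delta)\text{ is proportional to }G'_{j0}\}.$$
If nonempty, $Z$ is a coset of the closed group of translations that preserve $G'_{i0}$ up to a factor. This group is not $\mathbb R$, because $i$ is not special. So $Z$ is closed and discrete. The markets under consideration form a copy of $\mathbb R^{n+1}$, on which $\mu_i-\mu_j$ is analytic. The set where it lies in $Z$ is therefore nowhere dense, unless it is a constant $\delta\in Z$.

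In that event, write $G'_{i0}(t+\delta)=cG'_{j0}(t)$. Differentiate both budget equations in the parameter $s$ of a cell of state $\omega$. The multipliers have equal derivatives, so
$$G'_{i\omega}(\mu_j+s+\delta)=q\,G'_{j\omega}(\mu_j+s),$$
where $q=\partial_\mu\Psi_i/\partial_\mu\Psi_j$ does not depend on the cell. For each cell, $\mu_j+s$ is a nonconstant analytic function of the market, since demand in that cell can have either sign. A cell of state 0 now shows that $q=c$ on a dense set, and hence everywhere. The other cells give (9) on an interval of $t$, and hence for all $t$. This is impossible.

A finite union of nowhere dense sets is nowhere dense, which completes the proof. □

### 4.3 An Isolated Agent Is Algebraic

The next lemma adapts the method of traces used to prove the converse of Abel's theorem [Griffiths, 1976, Wood, 1984, Henkin and Passare, 1999]. We give the whole argument, because our curves are only $C^1$. An *exponential polynomial* is a finite sum of polynomials times exponentials, with possibly complex exponents.

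**Lemma 4 (Algebraicity)** *Suppose that agent 1 in a relation is isolated at $\nu^\circ$. Let $V$ be the real span of the translates of $G=G_{10}$.*

*(a) $G$ is an exponential polynomial, and the functions $\Psi_1(\cdot;\nu)$, $\nu\in\mathcal C$, span $V$.*

*(b) The field $\mathbb F$ generated over $\mathbb C$ by ratios of elements of $V$ has transcendence degree at most one, and contains $F_{10}'$.*

*(c) If $z$ is a complex zero of $\Psi_1(\cdot;\nu^\circ)$, then the numbers $v(z)$, $v\in V$, are real multiples of a single complex number.*

**Proof.** A convex set is not covered by the zero sets of finitely many nonzero affine functions. So we can choose $\nu^1\in\mathcal C$ with $\ell_i(\nu^1)\neq0$ for all $i$. For $\nu\in\mathcal C$, define
$$\Delta_i(\mu)=\Psi_i(\mu;\nu^1)-\Psi_i(\mu;\nu^\circ),\qquad X_i^\nu(\mu)=\frac{\Psi_i(\mu;\nu)-\Psi_i(\mu;\nu^\circ)}{\Delta_i(\mu)}.$$
Let $\mu_i(\beta)$ be the multiplier at $\nu^\circ+\beta(\nu^1-\nu^\circ)$. Work on an interval $0<\beta<\beta_0$ on which no $\Delta_i(\mu_i(\beta))$ vanishes. There $\mu_i'(\beta)\ne0$. Put
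$$x_i^\nu(\beta)=X_i^\nu(\mu_i(\beta)),\qquad \zeta_i(\beta)=\varepsilon_i\frac{d}{d\beta}F_{i0}(\mu_i(\beta))\neq0.$$

*Traces are polynomials.* We claim that, for every $m\geq0$,
$$\Pi_m(\beta)\equiv\sum_i\zeta_i\,(x_i^\nu)^m\quad\text{is a polynomial of degree at most }m. \tag{10}$$
It suffices to prove this locally in $\beta$. For small $\alpha\ge0$, consider the multipliers at $\nu^\circ+\beta(\nu^1-\nu^\circ)+\alpha(\nu-\nu^\circ)$. Differentiating (1) gives
$$\partial_\alpha\mu_i=X_i^\nu(\mu_i)\,\partial_\beta\mu_i.$$
Let $H_{im}$ be an antiderivative of $(X_i^\nu)^mF_{i0}'$, with $H_{i0}=F_{i0}$, and put $T_m=\sum_i\varepsilon_iH_{im}(\mu_i)$. Then $T_0=0$ by (7), and $\partial_\beta T_{m+1}=\partial_\alpha T_m$. Suppose that $T_m$ is a polynomial in $\beta$ of degree at most $m$, for each $\alpha$. Then so is $\partial_\alpha T_m$, being a pointwise limit of such polynomials. Hence $T_{m+1}$ is a polynomial in $\beta$ of degree at most $m+1$. Since $\Pi_m=\partial_\beta T_m$ at $\alpha=0$, the claim follows by induction.

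Call $\nu$ *separating* if $x_1^\nu(0)\ne x_i^\nu(0)$ for all $i\neq1$. Such markets exist, because $x_i^\nu(0)=\ell_i(\nu)/\ell_i(\nu^1)$ and agent 1 is isolated. On any segment starting at a separating market, all but finitely many points are separating. Every element of $\mathcal C$ is thus an affine combination of separating markets.

*Part (a).* Fix a separating $\nu^*$, and write $x_i=x_i^{\nu^*}$. Apply (10) to mixtures of $\nu^*$ and an arbitrary $\nu$, and compare coefficients in the mixing weight. This shows that $\sum_i\zeta_ix_i^mx_i^\nu$ is a polynomial of degree at most $m+1$. Write $\prod_{i\ne1}(X-x_i)=\sum_{m<N}\sigma_m(\beta)X^m$. Then
$$\zeta_1x_1^\nu\prod_{i\ne1}(x_1-x_i)=\sum_{m<N}\sigma_m\sum_i\zeta_ix_i^mx_i^\nu.$$
The right side lies in the span of the functions $\beta^j\sigma_m$, $j\le N$, which do not depend on $\nu$. The factor multiplying $x_1^\nu$ is nonzero for small $\beta$. So on some open interval $U$, the functions $\Psi_1(\cdot;\nu)$ span a space of finite dimension.

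That space contains all differences of translates of $G$. The kernel $G(\mu+s)$ therefore has finite rank on $U\times\mathbb R$, and the functions $G(\mu+\cdot)$, $\mu\in U$, span a finite-dimensional space on $\mathbb R$. This space contains their derivatives, as pointwise limits. Hence $G$ solves a linear differential equation with constant coefficients, and is an exponential polynomial. In particular $V$ has finite dimension, consists of entire functions, and is closed under differentiation.

Let $V_0$ be the span of the differences of translates of $G$, so that $V=V_0+\mathbb RG$. For a bettor, $G_{1\omega}$ is $\Pr_1(\omega)/\Pr_1(0)$ times a translate of $G$. For an investor, this holds up to a multiple of $e^{-t}$. In that case $e^{-t}\in V$, because $e^sG(t+s)\to-E_{10}e^{-t}$ as $s\to-\infty$. Being a multiple of a difference of its own translates, $e^{-t}$ then lies in $V_0$. In both cases $\Psi_1(\cdot;\nu)\in G/\Pr_1(0)+V_0$. The span of these functions contains $V_0$, so it equals $V$.

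*Part (b).* Let $\nu$ be separating. Inside any interval close enough to zero, successive shrinking gives an open subinterval $I$ with three properties:

- $x_1^\nu$ differs everywhere from the other $x_i^\nu$;
- any two of the $x_i^\nu$ agree everywhere or nowhere;
- the sum of the $\zeta_i$ over each group of equal $x_i^\nu$ vanishes everywhere or nowhere.

Let $\xi_1=x_1^\nu,\xi_2,\dots,\xi_h$ be the values for the groups with nonzero sums $\bar\zeta_1=\zeta_1,\bar\zeta_2,\dots,\bar\zeta_h$. Then $\Pi_m=\sum_j\bar\zeta_j\xi_j^m$, and the matrix $(\Pi_{m+l})_{0\le m,l<h}$ has determinant $\prod_j\bar\zeta_j\prod_{j<l}(\xi_j-\xi_l)^2\ne0$. The coefficients of
$$Q(X,\beta)=\prod_j(X-\xi_j)=\sum_lq_l(\beta)X^l$$
satisfy $q_h=1$ and $\sum_lq_l\Pi_{m+l}=0$. By (10) and Cramer's rule, they are rational functions of $\beta$ with no poles in $I$.

The polynomial $R(X)=Q(X,\beta)/(X-\xi_1)$ has coefficients that are rational in $\beta$ and $\xi_1$. The identity $\zeta_1R(\xi_1)=\sum_j\bar\zeta_jR(\xi_j)$ expresses $\zeta_1$ through these coefficients and the $\Pi_m$. So $\zeta_1$ is rational in $\beta$ and $\xi_1$.

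Now put $\Gamma(\mu)=-\Psi_1(\mu;\nu^\circ)/\Delta_1(\mu)$, so that $\Gamma(\mu_1(\beta))=\beta$. The identity
$$Q(X_1^\nu(\mu),\Gamma(\mu))=0 \tag{11}$$
holds on an interval, and hence as an identity of meromorphic functions. By (a), the space $V/\Delta_1$ is spanned by $1$, $\Gamma$, and finitely many $X_1^\nu$ with $\nu$ separating. So $\mathbb F$ is algebraic over $\mathbb C(\Gamma)$. Finally, $\zeta_1=\varepsilon_1F_{10}'(\mu)/\Gamma'(\mu)$, and $\Gamma'\in\mathbb F$. Hence $F'_{10}\in\mathbb F$.

*Part (c).* Some translate of $G$ is nonzero at $z$. By (a), we may therefore choose $\nu^1$ so that also $\Delta_1(z)\ne0$. Then $\Gamma$ is holomorphic and nonconstant near $z$, and $\Gamma(z)=0$.

Choose $\beta_j\to0$, each in an interval $I$ that serves all of the finitely many separating markets just used. By the open mapping theorem, there are $z_j\to z$ with $\Gamma(z_j)=\beta_j$. By (11), each $X_1^\nu(z_j)$ is a root of a polynomial $Q(\cdot,\beta_j)$, all of whose roots are real. So $v(z_j)/\Delta_1(z_j)$ is real for every $v\in V$. Let $j\to\infty$. □

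## 5 The Utilities That Can Hide

### 5.1 Lines and Conics

Call an agent *three-term* if $F_0$ is a combination of $e^{(k-\theta)t}$, $e^{kt}$ and $e^{(k+\theta)t}$ with three nonzero coefficients, where $\theta>0$ and $k\in\{-\theta,0,\theta\}$.

**Lemma 5 (Degree at most two)** *Every agent in a relation is exponential, power, special, or three-term.*

**Proof.** Take an agent who is not special. By Lemmas 3 and 4, $F_0(t)=\sum_kp_k(t)e^{kt}$ for nonzero polynomials $p_k$. The complex span of $V$ has the basis $t^je^{(k-1)t}$, $j\le\deg p_k$.

We test him in the markets with $s_\omega=0$ for $\omega\neq0$, in which $\nu_0$ puts weight $w$ on $-T$ and the rest on $0$. There
$$e^\mu\Psi=\sum_\omega F_\omega(\mu)-wF_0(\mu)+we^TF_0(\mu-T). \tag{12}$$
Complex zeros persist under small changes of the cell parameters. So, by Lemma 3, a nonreal zero of (12) gives a nonreal zero at a market where the agent is isolated. The same is true of a zero at which $e^{\theta\mu}$ is not real.

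Suppose first that some $p_k$ is not constant. Then $t\in\mathbb F$. A nonconstant exponential is transcendental over $\mathbb C(t)$, so there is only one exponent, which must be real. It is zero, since $F_0$ cannot tend to zero at either end. Thus $F_0$ is a polynomial of odd degree $d$, and the agent is a bettor. Lemma 4(c) says that all zeros of $\Psi$ are real wherever he is isolated.

Put $w=e^{-T}$ and $\mu=Tz$ in (12), and divide by $T^d$. As $T\to\infty$, the result tends to a nonzero multiple of $nz^d+(z-1)^d$. This has a nonreal zero if $d\ge3$, and then so does (12) for large $T$. Hence $d=1$, and the agent is exponential.

Suppose instead that every $p_k$ is constant. There are at least two exponents. Exponentials with rationally independent exponents are algebraically independent, so the differences of the exponents generate a cyclic group $\theta\mathbb Z$. Then $\mathbb F=\mathbb C(e^{\theta t})$. Since $F_0'\in\mathbb F$ has period $2\pi\sqrt{-1}/\theta$, every exponent itself lies in $\theta\mathbb Z$.

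The exponents are closed under conjugation, so $\theta$ is real or purely imaginary. The latter would make $F_0$ periodic. We may therefore take $\theta>0$ and write
$$F_0(t)=\sum_{m=m_0}^{m_1}c_me^{m\theta t},\qquad m_0\le0\le m_1,\quad c_{m_0}<0<c_{m_1}.$$
Lemma 4(c) says that $e^{\theta\mu}$ is real at all zeros of $\Psi$, wherever the agent is isolated.

Every $F_\omega$ has the same exponents as $F_0$. Let $\bar c_m$ be the coefficients of $\sum_\omega F_\omega$, so that $\bar c_{m_1}>0$. Choose $\eta\in(m_0,m_1)$ with $\eta\theta<1$, and put $w=e^{(\eta\theta-1)T}$. Then (12) becomes
$$\sum_m\left(\bar c_m-wc_m+c_me^{(\eta-m)\theta T}\right)e^{m\theta\mu}.$$
Let $\lambda=(\eta-m_0)/(m_1-m_0)$. Substitute $e^{\theta\mu}=e^{\lambda\theta T}z$ and divide by $e^{\lambda m_1\theta T}$. The coefficient of $z^m$ is then $O(e^{\theta Tg(m)})$, where
$$g(m)=\max(\eta-m,0)+\lambda(m-m_1).$$
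This convex function vanishes at $m_0$ and $m_1$ and is negative between them. The limit as $T\to\infty$ is thus $c_{m_0}z^{m_0}+\bar c_{m_1}z^{m_1}$, which has a nonreal zero if $m_1-m_0\ge3$.

Hence $m_1-m_0\le2$. If the difference is 1, the agent is a power agent. If it is 2, the middle coefficient is nonzero by the definition of $\theta$, and he is three-term. □

### 5.2 Cancellation

The multipliers can now be found explicitly. For each agent who is not exponential, write
$$F_{i\omega}(t)=\sum_kc_{ik}\,a_{ik\omega}\,e^{kt}.$$
Here $a_{ik\omega}=(\Pr_i(\omega)/\Pr_i(0))^k$, except that $a_{i0\omega}=E_{i\omega}/E_{i0}$ for an investor. When only state 0 is divided, the budget equation is $\sum_kc_{ik}L_{ik}e^{k\mu_i}=0$, where
$$L_{ik}=\chi_k+\sum_{\omega\neq0}a_{ik\omega}e^{(k-1)s_\omega},\qquad \chi_k=\int e^{(k-1)s}\,d\nu_0(s).$$

For almost every choice of the $s_\omega$, $\omega\ne0$, the following holds: if $k\ne1$ and $L_{ik}=L_{jk}$, then $a_{ik\omega}=a_{jk\omega}$ for all $\omega$. Fix such a choice. We have $\chi_1=1$. The finitely many other $\chi_k$ range over a convex set with nonempty interior, because distinct exponentials are linearly independent. We treat them as independent variables.

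Comparing coefficients of $e^{ks}$ in (7) gives
$$\sum_i\varepsilon_ic_{ik}e^{k\mu_i}=0\qquad(k\neq0), \tag{13}$$
where the sum is over the agents who have the exponent $k$. For a power agent, the term is rational in $\chi$:
$$c_{ik}e^{k\mu_i}=B_{i0}L_{i0}/L_{ik}. \tag{14}$$

**Proposition 6 (Structure of relations)** *In a relation among investors, all agents are power agents. In a relation among bettors, those who are neither power nor exponential fall into pairs. For a suitable choice of representative clones, each pair consists of SAHARA bettors $(k,\rho,b)$ and $(k,\rho,-b)$, with the same belief and opposite coefficients.*

**Proof.** Replacing each three-term agent by a clone and rescaling his utility, we may assume that
$$F_{i0}(t)=-e^{(k-\theta)t}+c_ie^{kt}+e^{(k+\theta)t},\qquad c_i\ne0,$$
where $k$ and $\theta$ depend on $i$. His budget equation is quadratic in $e^{\theta\mu}$, and gives
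$$e^{\pm\theta\mu_i}=\frac{\sqrt{D_i}\mp c_iL_{ik}}{2L_{i,k\pm\theta}},\qquad D_i=c_i^2L_{ik}^2+4L_{i,k-\theta}L_{i,k+\theta}. \tag{15}$$
An $L$ is constant only if its exponent is 1, which $k-\theta$ is not. So $D_i$ has total degree two. It is irreducible over $\mathbb C$, since it has degree one in $\chi_{k-\theta}$ with coprime coefficients.

Suppose some agent $i$ has the form (8) with $k<0$. Then $e^{\mu_i}$ is a constant times $L_{ik}^{1/(1-k)}$. Another such agent with the same hyperplane $L_{ik}=0$ would have the same $k$ and the same belief, and would be a clone. Consider (13) for the exponent 1. Continue it analytically in complex $\chi$, avoiding the zeros of all the $L$'s and $D$'s, and make a small loop around a generic point of this hyperplane. The term of agent $i$ is multiplied by $e^{2\pi\sqrt{-1}/(1-k)}\ne1$, and no other term changes. This is a contradiction. So every special agent is logarithmic.

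Next, $D_i$ up to a constant factor determines the exponents of agent $i$. Indeed, $k-\theta$ is the least index of a variable occurring in it, and $k$ is the index of the variable that occurs squared, or 1 if there is none. It also determines each nonconstant $L$:

- if $k\ne1$, then $L_{ik}$ is proportional to $\partial D_i/\partial\chi_k$;
- if $k+\theta\ne1$, then $L_{i,k\pm\theta}$ is proportional to $\partial D_i/\partial\chi_{k\mp\theta}$;
- if $k+\theta=1$, then $L_{i,k-\theta}$ is proportional to the restriction of $D_i$ to $L_{ik}=0$.

One of these $L$'s has an exponent other than 0 and 1, and so determines the belief. For an investor, the lowest exponent is 0, and its $L$ determines the stake up to scale. Therefore, if $D_j$ is proportional to $D_i$, all three $L$'s agree and $c_j^2=c_i^2$. Distinct agents are not clones, so $j\neq i$ forces $c_j=-c_i$. Each three-term agent thus has at most one such partner.

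The square roots of pairwise nonproportional irreducible polynomials, together with 1, are linearly independent over the rational functions. Every term of (13) is now rational, or has the form $R+R'\sqrt{D_j}$ with $R$ and $R'$ rational. At least one of $\pm\theta$ is an exponent of agent $i$, and by (15) his term in that equation involves $\sqrt{D_i}$. So he must have a partner.

If $k=\theta$, the partner with $c<0$ has $F_0'<0$ near $-\infty$. If $k=-\theta$, the partner with $c>0$ has $F'_0<0$ near $+\infty$. Hence $k=0$, and the two have $F_0(t)=2\sinh\theta t\pm c_i$. This is unbounded below, so they are bettors. The coefficient of $\sqrt{D_i}$ in (13) for the exponent $\theta$ gives $\varepsilon_i+\varepsilon_j=0$. □

**Proposition 7 (Classical utilities)** *Suppose (5) holds whenever only state 0 is divided, for a list of power investors, or for a list of power and exponential bettors. Clones are allowed. Then $\sum_i\varepsilon_iB_i=0$ over the power agents with any given belief and any given index $k\ne1$. For bettors, moreover:*

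- *over the logarithmic agents, $\sum_i\varepsilon_ib_i\Pr_i=0$;*
- *over the exponential agents, $\sum_i\varepsilon_i\tau_i=0$, and $\sum_i\varepsilon_i\tau_i\ln\Pr_i(\omega)$ is independent of $\omega$.*

**Proof.** The derivations of (7), (13) and (14) apply to such a list. For $k\neq0,1$ they give
$$\sum_i\varepsilon_i\,\frac{B_{i0}\chi_0+\sum_{\omega\ne0}B_{i\omega}e^{-s_\omega}}{L_{ik}}=0.$$
Different beliefs give different poles in $\chi_k$. So the weighted numerators sum to zero for each belief, for all $\chi_0$ and almost all $s_\omega$. This proves the first claim. By (3), these agents together contribute nothing to (5).

For the remaining bettors, put $\phi_\omega=\sum\varepsilon_ib_i\Pr_i(\omega)$ over the logarithmic ones, and $\psi_\omega=\sum\varepsilon_i\tau_i\ln\Pr_i(\omega)$ over the exponential ones. The coefficients of $s$ and $e^s$ in (7) give $\sum\varepsilon_i\tau_i=0$ and $\phi_0=0$. In a plain market with prices $p$, equations (2) and (3) then show that $\phi_\omega/p_\omega+\psi_\omega$ is independent of $\omega$. It therefore equals $\psi_0$. Varying $p$ gives $\phi_\omega=0$ and $\psi_\omega=\psi_0$. □

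## 6 Indistinguishable Rooms

### 6.1 Bettors

**Theorem 8 (Classification, Part I)** *If two rooms of bettors satisfy (W) or (A), then one can be turned into the other by finitely many of the four operations and their inverses. Conversely, rooms so connected have the same aggregate demand in every market.*

**Proof.** The converse is Proposition 1. For the first statement, form the relation (5), using Lemma 2 under hypothesis (A). Merge and split clones so as to set aside the part that the rooms have in common. By Proposition 6, what remains consists of power bettors, exponential bettors, and mirror pairs with one member in each room.

Fix a belief and a value of $k$. Let the members of the corresponding pairs be $(k,\rho_j,b_j)$ in the first room and $(k,\rho_j,-b_j)$ in the second. Put $d=\sum_jb_j$. By (4), their demands differ in total by $d(P_k+P_{-k})$, which is a linear combination of the demands of power bettors.

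Make this substitution in (5) for every belief and every $k$, and apply Proposition 7 with index $-k$. If $b'$ and $b''$ are the total offsets, in the two rooms, of the power bettors with this index and belief, we obtain
$$b'-b''+d=0,\qquad b',b''\le0.$$
If $d>0$, then $b'\le-d$. After merging and splitting clones, the first room thus contains a bettor $(k,0,-d)$. Reflect him together with the bettors $(k,\rho_j,b_j)$. If $d<0$, do the same in the second room, with a bettor $(k,0,d)$. If $d=0$, reflect the bettors $(k,\rho_j,b_j)$ alone.

After doing this for every belief and every $k$, the rooms differ only in their power and exponential members. Apply Proposition 7 again. The power bettors with a given belief and index $k\ne1$ are clones, and merge into the same bettor in both rooms. The logarithmic bettors have the same total $b$ and the same LinOP. The exponential bettors have the same total risk tolerance and the same LogOP. The first three operations now make the rooms identical. □

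This answers the super-agent question for each individual room.

**Corollary 9 (Super-agents)** *A nonempty room of bettors has the demand of a single bettor in every market if and only if its members are all exponential, all logarithmic, or all clones. For a room of $m$ members, the same criterion applies on any nonempty open set of plain markets, provided that $n\ge2m+1$ and all utilities, including the super-agent's, are analytic.*

**Proof.** Rooms of the three kinds merge into one bettor. Conversely, a one-member room is of one of these kinds, and the operations and their inverses never lead outside them. In particular, the SAHARA members of such a room all have offsets of the same sign, so any reflection is trivial. Now apply Theorem 8. □

To *reduce* a room, pool all its logarithmic members, pool all its exponential members, and merge all clones.

**Corollary 10 (Privacy)** *Suppose two rooms of bettors satisfy (W) or (A). Then the members who are neither exponential nor logarithmic hold the same set of beliefs in both rooms. If one room has no SAHARA member with $\rho>0$ and $b\ne0$, then the reduced rooms are identical, in beliefs and in utilities. This is so, for example, if each of its members has monotone absolute risk aversion.*

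**Proof.** Logarithmic bettors have positive offsets. A reflected set therefore includes a member who is not logarithmic, both before and after the reflection. So every operation preserves the set of beliefs in question.

Under the additional hypothesis, which all operations preserve, a reflection changes only members with $\rho=0$. It preserves the total of their positive offsets and the total of their negative offsets. So no operation changes the reduced room. Finally, SAHARA risk aversion is not monotone when $\rho>0$. □

### 6.2 Agents with Prior Stakes

A room of investors is an ordinary exchange economy with heterogeneous beliefs and risky endowments. For such a room, define the matrix
$$A_{\omega\omega'}=\sum_{i\text{ logarithmic}}\Pr\nolimits_i(\omega)\,E_{i\omega'}.$$

**Theorem 11 (Classification, Part II)** *Two rooms of investors satisfy (W) if and only if:*

*(a) after merging clones, their members with nonconstant relative risk aversion are identical in belief, utility and stake;*

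*(b) for each belief and each constant relative risk aversion other than 1, the members with these characteristics have the same total stake in every state;*

*(c) the matrices $A$ are equal.*

*If utilities are analytic and $n\ge2N-1$, where $N$ is the combined size of the rooms, then agreement on a nonempty open set of plain markets is equivalent to (a), (b), and equality of the matrices off the diagonal.*

**Proof.** Under (W) or (A), Lemma 2 and Propositions 6 and 7 give (a) and (b). Given (a) and (b), equation (3) shows that the members who are not logarithmic have the same total demand in both rooms.

It remains to compare the logarithmic members. Let $p_\omega$ be the total price of state $\omega$. In a cell of that state with weight $w$ and price $p$, they demand
$$\frac wp\sum_{\omega'}A_{\omega\omega'}p_{\omega'}-\sum_{\omega'}A_{\omega'\omega}.$$
With the wheel, $w/p$ varies while the state prices stay fixed, so this function determines $A$. In a plain market it equals $\sum_{\omega'\neq\omega}(A_{\omega\omega'}p_{\omega'}/p_\omega-A_{\omega'\omega})$. On any open set of prices, this determines the off-diagonal entries, and it depends on no others. □

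It follows that a nonempty room of investors acts as one investor in every market in exactly three cases: its members are clones; or they share a belief and a constant relative risk aversion; or they are logarithmic and $A$ has rank one.

## 7 Related Work

The sufficiency of the classical cases is well known. Wilson [1968] and Rubinstein [1974] give aggregation theorems for exponential, logarithmic and power utility. Pennock and Wellman [1998] give the versions for bettors, and the locked room is theirs. Necessary conditions in this tradition [Gorman, 1953, Brennan and Kraus, 1978] require aggregation to survive redistributions of wealth. Our results hold wealth and beliefs fixed, and compare a room with every other room as well as with single agents. Eisenberg [1961] shows that homothetic consumers with fixed income shares have a representative consumer. His representative need not maximize expected utility, so there is no conflict with Corollary 9. Jouini and Napp [2007] construct a consensus belief that reproduces a given equilibrium, which is a weaker requirement than reproducing a demand function.

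Nonparametric identification has generally used richer data. Kubler and Polemarchakis [2017] recover beliefs and risk attitudes from an individual's asset demand, as prices and wealth vary. Chiappori *et al.* [2004] recover preferences from equilibrium prices, as individual endowments vary.

The closest results using aggregates alone restrict the form of preferences. Sandomirskiy and Ushchev [2024] identify distributions of preferences within certain homothetic domains, such as linear or Leontief preferences over two goods. Hugonnier and Nik Nejad [2025] recover the distribution of wealth across beliefs from price paths, in a continuous-time economy with constant relative risk aversion. We assume that the population is finite, but we leave every utility function unknown and list every failure of identification.

SAHARA utility is due to Chen *et al.* [2011], who proposed it as a model of nonmonotone risk aversion. We have not seen the reflection identity elsewhere.

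The converse of Abel's theorem goes back to Lie; see Griffiths [1976] and Henkin and Passare [1999]. The differential identity behind (10), and the recovery of a curve from its polynomial traces, belong to that literature; see also Wood [1984]. The passage from a finite-rank kernel to an exponential polynomial is Levi-Civita's classical argument. The use of a roulette wheel alongside subjective uncertainty follows Anscombe and Aumann [1963].

## 8 Conclusion

We have classified the finite groups of Bayesian bettors, and of investors, that have the same aggregate demand in a complete market with a public randomizer. For analytic utilities, sufficiently many states can take the randomizer's place. Among bettors in such markets, the LinOP and the LogOP are the only operations that erase an opinion. Any bettor who is neither logarithmic nor exponential leaves his belief in the room's demand.

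These are statements about exact demand, and they give no bound on how accurately beliefs can be recovered from noisy or finitely many observations. We have not treated incomplete markets, infinite populations, or agents who learn from prices. The bound $n\ge2N-1$ is sharp for $N=2$, by the example in Section 3.1. We do not know whether some fixed number of states suffices for rooms of every size.
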